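# Optimal Rates with Limited Memory: When Multiple Passes Are Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of passes over the data affects the memory needed for statistically optimal least squares learning in a Hilbert space. We consider hard problems, whose regularity $\zeta$ and capacity $\gamma$ satisfy $\beta=2\zeta+\gamma\le1$, under the embedding condition that makes multi-pass stochastic gradient methods optimal. For $m$ examples, let $d_*=m^{\gamma/\beta}$. With many passes, $d_*^{1+o(1)}$ bits are necessary and sufficient to reach the minimax exponent. With one pass the same is true if $\beta\ge1/2$, but the requirement jumps to $d_*^{2+o(1)}$ bits if $\beta<1/2$. In the latter case, every algorithm that scans the sample with $d_*^{2-\eta}$ bits needs polynomially many passes. This lower bound allows arbitrary updates and arbitrary nonlinear predictors.

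## 1 Introduction

Gradient methods are attractive for large learning problems because they store little more than the model being trained. In exchange, they often read the same data many times. An algorithm that stores the empirical covariance never has to do so. It is natural to ask whether repeated reading reflects a weakness of particular methods, or is forced on every method with a small memory.

For least squares, the behavior of the stochastic gradient method (SGM) is governed by $\beta=2\zeta+\gamma$, where $\zeta$ measures the regularity of the target and $\gamma$ the capacity of the hypothesis space. When $\beta>1$ and $\zeta\le1$, one pass with averaging attains the minimax rate $m^{-2\zeta/\beta}$ (Dieuleveut and Bach, 2016). Lin and Rosasco (2017) showed that the number of passes acts as a regularization parameter, and obtained this rate for multi-pass SGM whenever $\beta>1$. When $\beta<1$, both analyses stop at about $m^{-2\zeta}$. Building on the second one, Pillaud-Vivien et al. (2018) proved that about $m^{1/\beta-1}$ passes recover the rate $m^{-2\zeta/\beta}$ under an embedding condition.

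These results are the usual theoretical case for multiple passes. However, they compare SGM only with itself. They leave open that a better single-pass method, using momentum, sketching or preconditioning, is optimal with about the same memory.

This paper answers the question for all algorithms that scan the sample. The boundary lies at $\beta=1/2$. For $\beta\ge1/2$, one pass suffices with essentially the memory needed to store an accurate predictor. For $\beta<1/2$, an algorithm needs either nearly the square of that memory or polynomially many passes. We thus obtain the exact memory exponent of optimal learning, with one pass and with many. The main work is the lower bound, since the examples arrive in i.i.d. order, they are reused, and the predictor need not be linear.

Section 2 describes the setting, and Section 3 states and discusses the results. Section 4 collects preliminary lemmas. The lower bounds are proved in Sections 5 to 7, and the upper bounds in Section 8.

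**Notation.** $P_V$ is the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|u\|_M^2=\langle u,Mu\rangle$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed exponents.

## 2 Learning with Limited Memory

### 2.1 Learning Problems

Let $H=\ell^2$, and let $(x_i,y_i)_{i=1}^m$ be i.i.d. from a distribution $\rho$ on $H\times\mathbb R$ with marginal $\rho_X$. The risk of a measurable function $f$ is $\mathcal E(f)=\mathbb E(f(x)-y)^2$. Its excess risk is $\mathcal E(f)-\inf_H\mathcal E$, where the infimum is over the linear functions $\langle\omega,\cdot\rangle$, $\omega\in H$.

Let $\mathcal T=\mathbb E[x\otimes x]$, and let $\mathcal L$ be the integral operator on $L^2(\rho_X)$ with kernel $\langle x,x'\rangle$. The norm of $L^2(\rho_X)$ is $\|\cdot\|_\rho$. We write $f_H$ for the projection of the regression function onto the closure of the linear functions.

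### 2.2 Multi-pass Algorithms

A *$(p,S)$-algorithm* has a random seed, independent of the data, and a state of at most $S$ bits. It reads the sample in order, at most $p$ times. Each new state is an arbitrary measurable function of the seed, the time, the old state and the current example. The seed and the final state determine a predictor $\hat f$.

Only storage that depends on the data is charged. In particular, a random feature map is free. The model contains finite-precision versions of batch gradient descent, of the incremental gradient method (Rosasco and Villa, 2015), and of any method that uses consecutive mini-batches.

## 3 Main Results with Discussions

### 3.1 Assumptions

Fix $\zeta,\gamma>0$ with $\beta=2\zeta+\gamma\le1$, and let $\alpha\in[\gamma,\beta]$.

**Assumption 1.** Almost surely, $\|x\|\le1$, $|y|\le1$ and $|f_H(x)|\le1$.

**Assumption 2.** $\|\mathcal L^{-\zeta}f_H\|_\rho\le1$.

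**Assumption 3.** $\operatorname{tr}(\mathcal T(\mathcal T+\lambda)^{-1})\le\lambda^{-\gamma}$ for all $\lambda>0$.

**Assumption 4.** Almost surely, $\|\mathcal T^{(\alpha-1)/2}x\|\le1$.

The first three are the boundedness, regularity and capacity conditions of Lin and Rosasco (2017). The fourth is the embedding condition of Pillaud-Vivien et al. (2018). The range $\alpha\le\beta$ is the one in which they obtain the rate $m^{-2\zeta/\beta}$, and $\alpha=\beta$ gives the largest class. Other constants in these assumptions reduce to $1$ by rescaling $x$ and then $y$.

Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–4, and define
$$
\mathcal M_m(p,S)=\inf_{(p,S)\text{-algorithms}}\ \sup_{\rho\in\mathcal P}\ \Big(\mathbb E\,\mathcal E(\hat f)-\inf_H\mathcal E\Big),\qquad d_*=m^{\gamma/\beta}.
$$

### 3.2 The Memory Needed for Optimal Rates: Simplified Version

Call an exponent $s$ *sufficient for $p$ passes* if $\mathcal M_m(p,m^s)\le m^{-2\zeta/\beta+o(1)}$.

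**Corollary 1.** *Let $\alpha=\beta$. The smallest sufficient exponent is as follows.*

| | $\beta<1/2$ | $1/2\le\beta\le1$ |
|---|---|---|
| one pass, or $m^{o(1)}$ passes | $2\gamma/\beta$ | $\gamma/\beta$ |
| unlimited passes | $\gamma/\beta$ | $\gamma/\beta$ |

This follows immediately from the three results below.

### 3.3 Main Results: Lower Bounds

**Theorem 2.** *Let $\beta<1/2$ and $\eta\in(0,1)$. There is $c=c(\zeta,\gamma,\eta)>0$ such that, if $\alpha\ge\beta-c$ and $m$ is large enough,*
$$
\mathcal M_m\big(m^c,\ d_*^{\,2-\eta}\big)\ \ge\ m^{-2\zeta/\beta+c}.
$$

The next result is elementary and provides the benchmarks.

**Proposition 3.** *We have $\mathcal M_m(\infty,\infty)\gtrsim m^{-2\zeta/\beta}$. For $\eta\in(0,1)$ and large $m$, we also have $\mathcal M_m(\infty,d_*^{1-\eta})\gtrsim m^{-2\zeta/\beta+\eta\zeta/\beta}$.*

### 3.4 Main Results: Upper Bounds

**Theorem 4.** *For every $\varepsilon>0$ and all large $m$,*
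$$
\mathcal M_m\big(1,d_*^2\big)\le m^{-2\zeta/\beta+\varepsilon}
\qquad\text{and}\qquad
\mathcal M_m\big(\lceil m^{1/(2\beta)-1}\rceil,\ d_*\big)\le m^{-2\zeta/\beta+\varepsilon}.
$$

When $\beta\ge1/2$, the second bound uses a single pass.

### 3.5 Discussions

The closest statistical result is that of Pillaud-Vivien et al. (2018). The limits of single-pass SGM on hard problems, over step-size schedules, are studied by Li et al. (2026). Momentum is known to improve single-pass rates under various conditions (Jain et al., 2018; Ferbach et al., 2025; Yarotsky, 2025). Corollary 1 shows how far any such improvement can go. At the level of exponents, it can remove the need for multiple passes exactly when $\beta\ge1/2$.

Among memory lower bounds, Dagan et al. (2019) show that one pass over a linear system with about $d$ equations in dimension $d$ requires $\Omega(d^2)$ bits. For isotropic Gaussian inputs and subquadratic memory, Sharan et al. (2019) show that accuracy $\epsilon$ needs $\Omega(d\log\log(1/\epsilon))$ examples. OpenAI (2026) improves this to $\Omega(d\log(1/\epsilon))$. Sharan et al. also conjecture a polynomial loss for ill-conditioned inputs, which is the type of effect exploited here. These bounds do not change the exponent of a learning rate. Polynomial lower bounds are known for matrix–vector queries (Braverman et al., 2020; Dereziński et al., 2026), but our algorithms are not restricted to such queries.

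The proof of Theorem 2 borrows several ideas. Its outline is that of pointer chasing (Nisan and Wigderson, 1993). Bounding the score of a short message by its length follows Barnes et al. (2020). Revealing extra information to simplify a posterior is in the spirit of Göös et al. (2017) and Raghavendra and Tan (2012). Theorem 4 combines two known devices: random features (Rudi and Rosasco, 2017) and recursion over spectral scales (Kelner et al., 2022; Dereziński et al., 2025).

Three limitations should be noted. First, the lower bound concerns scans in the stored order. It does not cover random access, which SGM with resampled indices uses. Second, the constant $c$ is small, so the exact number of passes needed when $\beta<1/2$ remains open. Third, when $\beta<1/2$, the single-pass exponent is determined exactly only for $\alpha=\beta$.

### 3.6 Proof Sketch (Signal Decomposition)

The optimal regularization level is $\lambda=m^{-1/\beta}$. An accelerated method needs about $\lambda^{-1/2}$ sequential steps to reach it, and this exceeds $m$ exactly when $\beta<1/2$.

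In the hard problem, the label shifts a Gaussian input along a known direction $v$. The covariance is close to $(I-\mathbf A)(I-\mathbf A)^\top$ for a hidden orthogonal matrix $\mathbf A$. We use the decomposition
$$
v=(I-\mathbf A)\sum_{k<L}\mathbf A^kv+\mathbf A^Lv. \tag{1}
$$
The shift along the first term is statistically invisible. A useful predictor must therefore have a gradient correlated with $\mathbf A^Lv$.

To rule this out, we extend the record of the algorithm so that its log-likelihood is nearly flat in $\mathbf A$ outside a small subspace (Section 5). We then follow the path $v,\mathbf Av,\mathbf A^2v,\dots$, discarding its component in that subspace at each step (Section 6). The resulting errors add up without being amplified, which allows $L$ to be polynomially large.

## 4 Preliminary Analysis

### 4.1 Notation for an Auxiliary Problem

Fix $\eta\in(0,1)$. For a large integer $w$, set
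$$
h=\lceil\log_2w\rceil,\qquad D=hw,\qquad\Lambda=w^{\eta/100},\qquad\sigma=1/\Lambda.
$$
Vectors in $\mathbb R^D$ have $h$ blocks in $\mathbb R^w$, indexed modulo $h$. Let $A_1,\dots,A_h$ be independent Haar orthogonal $w\times w$ matrices, also indexed modulo $h$. Define the orthogonal map $\mathbf A$ by $(\mathbf Aa)_\ell=A_\ell a_{\ell-1}$. Let $v$ be an independent uniform unit vector in block $0$.

Let $a_0,\dots,a_N\in\mathbb R^D$ be deterministic, with
$$
\Big\|\sum_{i=1}^Na_{i,\ell}a_{i,\ell}^\top\Big\|\le\Lambda w\quad\text{for every block }\ell. \tag{2}
$$
The observations are $b_i=\mathbf Aa_i+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors.

A deterministic algorithm, which knows $v$ and all the $a_i$, makes $p\ge1$ passes over $b_1,\dots,b_N$ with $S\le w^{2-\eta}$ bits. From $v$, its final state and $b_0$, it produces a vector $\hat u$ with $\|\hat u\|\le1$.

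Split $\{1,\dots,N\}$ into $B$ consecutive *segments* of length at most $w/200$. We assume that $L$ is an integer with
$$
h(pB+1)\le L\le\Lambda. \tag{3}
$$
The run is a sequence of *visits* to segments. We put one empty visit at the beginning and pad the end with empty visits. Let $I_t$ be the segment read at visit $t$, so that $I_1=\emptyset$.

### 4.2 Concentration Inequalities

We use the following results.

**(F1)** For independent symmetric random matrices $X_j$, $\mathbb E\operatorname{tr}e^{\sum X_j}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{X_j}}$ (Tropp, 2012).

**(F2)** Take $n$ i.i.d. vectors in $\mathbb R^d$, with squared norm at most $M$ and second moment matrix $C\preceq I$. For $\delta\le1$, their empirical second moment matrix satisfies $\mathbb P(\|\hat C-C\|>\delta)\le2de^{-c\delta^2n/M}$ (matrix Bernstein; Tropp, 2012).

**(F3)** Take $n$ i.i.d. centered Gaussian vectors in a separable Hilbert space, with covariance $C\preceq I$. If $n\ge C_0(1+\operatorname{tr}C)$, then $\|\hat C-C\|\le1/2$ with probability at least $1-e^{-cn}$ (Koltchinskii and Lounici, 2017).

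**(F4)** If $O$ is Haar orthogonal in dimension $w\ge4j\ge4$, then $\mathbb E(\operatorname{tr}O^j)^2\le j+1$ (Diaconis and Evans, 2001).

In (F2) and (F3), $c$ and $C_0$ are absolute constants.

### 4.3 Basic Estimates

**Lemma 5.** *If $Z\sim N(0,\nu I)$ and $\Omega$ is an event of positive probability, then $\|\mathbb E[Z\mid\Omega]\|^2\le2\nu\log(1/\mathbb P(\Omega))$.*

*Proof.* By Jensen's inequality, $\mathbb P(\Omega)e^{\langle u,\mathbb E[Z|\Omega]\rangle}\le e^{\nu\|u\|^2/2}$. Take $u=\mathbb E[Z\mid\Omega]/\nu$. ∎

**Lemma 6.** *Let $O$ be Haar orthogonal in dimension $w$.*

1. *For fixed subspaces $V,V'$ of dimension at most $w/200$, $\|P_{V'}OP_V\|\le1/2$ with probability at least $1-e^{-w/200}$.*
2. *For an independent uniform unit vector $v$ and $1\le j\le w/4$, $\mathbb E\langle v,O^jv\rangle^2\le3/w$.*
3. *Suppose finitely many products $Ou$ and $O^\top f$ are revealed adaptively. Let $K$ be spanned by the vectors $u$ and $O^\top f$. Given the answers, $O$ is uniform among the orthogonal maps with the revealed restriction to $K$.*

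*Proof.* For 1, take $1/4$-nets of the two unit spheres. There are at most $81^{w/200}$ pairs $(u',u)$, and the norm is at most twice the largest value of $\langle u',Ou\rangle$. Each value exceeds $1/4$ with probability at most $e^{-w/32}$.

For 2, use (F4) and the identity
$$\mathbb E_v\langle v,Mv\rangle^2=\frac{(\operatorname{tr}M)^2+\operatorname{tr}M^2+\operatorname{tr}MM^\top}{w(w+2)}.$$

Part 3 follows by induction on the queries, using invariance of the Haar measure. ∎

**Lemma 7.** *Fix a subspace $K\subseteq\mathbb R^w$ and an orthogonal matrix $A_0$, and put $E=(A_0K)^\perp$. Let $\varphi$ be smooth and positive on $\mathbb R^{w\times w}$. Let $A$ have density proportional to $\varphi$ with respect to the uniform law on the orthogonal maps that agree with $A_0$ on $K$. If $u\perp K$, $\|u\|\le1$ and $\|Q\|\le1$, then*
$$
(w-\dim K)\,\mathbb E\|QAu\|^2\le\operatorname{rank}Q+2\,\mathbb E\|P_E\nabla\log\varphi(A)P_K^\perp\|.
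$$

*Proof.* Let $(e_a)$ be an orthonormal basis of $E$. Let $X$ range over the matrices $e_ae_b^\top-e_be_a^\top$ with $a<b$, and let $\partial_X$ be the derivative along $A\mapsto e^{sX}A$. Put $z=Au\in E$, $f=\|Qz\|^2/2$ and $z'=P_EQ^\top Qz$. Then $\partial_Xf=\langle z',Xz\rangle$.

We have $\sum_XX^2=-(\dim E-1)P_E$ and $\sum_X(Xz)(Xz)^\top=\|z\|^2P_E-zz^\top$. Hence
$$
\sum_X\partial_X^2f=\|z\|^2\|QP_E\|_F^2-\dim E\,\|Qz\|^2.
$$
Invariance of the uniform law gives $\mathbb E\,\partial_X^2f=-\mathbb E[\partial_Xf\,\partial_X\log\varphi]$. Also $\sum_X\langle z',Xz\rangle X=z'z^\top-zz'^\top$. So, with $\Gamma=\nabla\log\varphi(A)$,
$$
\sum_X\partial_Xf\,\partial_X\log\varphi=z'^\top\Gamma A^\top z-z^\top\Gamma A^\top z'.
$$
Both $z$ and $z'$ lie in the unit ball of $E$, and $A^\top E=K^\perp$. The claim follows. ∎

## 5 Estimating the Score

We work in the auxiliary problem, conditionally on $v$. Set
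$$
\tau=\Lambda^{-14},\qquad s_r=2\Lambda^{1-r}w^{2-\eta},
$$
and let $R$ be the least integer with $4s_R\le\tau^2w$. Then $1\le R\lesssim1$, and $\sqrt w\le s_r\le w^2$ for $0\le r\le R$.

Cut each segment into consecutive *cells* of at most $w\Lambda^{-32}$ observations. Since $hN\le\Lambda w$ by (3), we can do so with $O(\Lambda^{33})$ cells in total. The data of a cell form a matrix $Y^0$ with rows $b_{i,\ell}^\top$. It has $w$ columns and $n\le w\Lambda^{-31}$ rows.

### 5.1 Labels

The large left singular directions of a matrix of this shape have a short description.

**Lemma 8.** *For $0\le r<R$, there is a family of at most $\exp(s_{r+1}/(4\Lambda))$ subspaces of $\mathbb R^n$, each of dimension at most $32\Lambda^{-71}w$, with the following property. If $\Delta\in\mathbb R^{n\times w}$ and $\|\Delta\|_F^2\le4s_r$, then $\|P_C^\perp\Delta\|\le\tau\sqrt w$ for some member $C$.*

*Proof.* At most $k=\lfloor16s_r/(\tau^2w)\rfloor\le32\Lambda^{-71}w$ singular values exceed $\tau\sqrt w/2$. Replace their left singular vectors by points of a $1/w$-net of the sphere, and let $C$ be the span of these points. Then
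$$\|P_C^\perp\Delta\|\le\tau\sqrt w/2+\|\Delta\|_F/w\le\tau\sqrt w.$$
The logarithm of the number of such spans is at most $nk\log(3w)\le16s_{r+1}\Lambda^{-2}\log(3w)$. ∎

The *level-$(r+1)$ label* of $\Delta$ is the first such subspace if $\|\Delta\|_F^2\le4s_r$, and a failure symbol otherwise.

### 5.2 The Extended Record

Split the noise of each cell into $R+1$ parts. Let $Y^{R+1}$ be the noiseless matrix, with rows $(A_\ell a_{i,\ell-1})^\top$, and write
$$
Y^r=Y^{r+1}+\sigma'Z^r\quad(0\le r\le R),\qquad\sigma'=\sigma/\sqrt{R+1}.
$$
Here the $Z^r$ are independent standard Gaussian matrices. Put $Z^{-1}=0$.

Whenever a cell is read, we record the states on entering and leaving it. We then record one label of each level $1,\dots,R$, in that order. To define them, hold the recorded values fixed and introduce the following events for this cell:

- $\Omega^0$ is the event that $Y^0$ takes each recorded entering state to the recorded leaving state, at all readings so far.
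- $\Omega^r$ is the intersection of $\Omega^{r-1}$ with the event that $Y^r$ produces the recorded level-$r$ labels, at all readings so far.

The new level-$(r+1)$ label is the label of
$$
\Delta^r(Y^{r+1})=\mathbb E[Z^r-Z^{r-1}\mid\Omega^r,Y^{r+1}]. \tag{4}
$$
This label is a function of $Y^{r+1}$ and of recorded values of lower level, so the definition is not circular. We also use (4) for $r=R$, without recording a label. The algorithm never sees the labels.

Let $\theta_t$ be the whole record after visit $t$, with $\theta_0$ empty. For a possible value $\theta$, the event $\{\theta_t=\theta\}$ is the intersection of the events $\Omega_j^R$ over the cells $j$. Therefore
$$
\mathbb P(\theta_t=\theta\mid\mathbf A)=\prod_j\varphi_j(Y_j^{R+1}),\qquad\varphi_j(Y)=\mathbb P(\Omega_j^R\mid Y_j^{R+1}=Y). \tag{5}
$$
For records of positive probability, each $\varphi_j$ is a Gaussian convolution, so it is smooth and positive. Differentiating gives
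$$
\nabla\log\varphi_j=G_{j,t}/\sigma',\qquad G_{j,t}=\mathbb E[Z_j^R\mid\Omega_j^R,Y_j^{R+1}]=\mathbb E[Z_j^R\mid\theta_t,\mathbf A]. \tag{6}
$$

Let $C_{j,t}$ be the sum of the subspaces recorded at the latest reading of cell $j$, and set $\Xi_{j,t}=P_{C_{j,t}}^\perp G_{j,t}$. Both are zero if the cell has not been read.

**Lemma 9.** *For each $j$ and $t$, $\|\Xi_{j,t}\|\le(R+1)\tau\sqrt w$ with probability at least $1-(R+1)e^{-\sqrt w/2}$.*

*Proof.* Fix $\mathbf A$ and the data of the other cells. All recorded states are then determined by the leaving states of cell $j$. So the possible events $\Omega^0$ form a partition into at most $2^{pS}\le e^{s_0/2}$ parts. By Lemma 8 and $p\le\Lambda$, each $\Omega^{r-1}$ is partitioned into at most $e^{s_r/2}$ events $\Omega^r$.

Let $\Omega^{-1}$ be the whole space. Except with probability $e^{-s_r/2}$, the part that occurs satisfies
$$
\mathbb P(\Omega^r\mid\Omega^{r-1},Y^{r+1})\ge e^{-s_r}.
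$$
For $r\ge1$, the difference $Z^r-Z^{r-1}$ is independent of the sum $Z^r+Z^{r-1}$. Given $Y^{r+1}$, it is therefore independent of $(Y^{r-1},\dots,Y^0)$, and hence of $\Omega^{r-1}$. Lemma 5 now gives $\|\Delta^r\|_F^2\le4s_r$. The same conclusion holds directly for $r=0$.

Thus, with the stated probability, none of the latest labels is a failure and $\|\Delta^R\|\le\tau\sqrt w$. By telescoping and the Markov property of the levels,
$$
G_{j,t}=\Delta^R+\sum_{r<R}\mathbb E\big[\Delta^r(Y^{r+1})\mid\Omega^R,Y^{R+1}\big].
$$
The labels are constant on $\Omega^R$. So $\|P_{C_{j,t}}^\perp\Delta^r\|\le\tau\sqrt w$ throughout that event, for each $r<R$. ∎

### 5.3 Combining the Cells

The matrices $\Xi_{j,t}$ are small, but they may share right singular directions. These directions can be found from a few cells.

Let $J$ contain each cell independently with probability $\pi=\Lambda^{-9}$, independently of everything else. We call these cells, and their observations, *pinned*. Let $F_t\subseteq\mathbb R^w$ be spanned by the rows of $\Xi_{j,t'}$ for $j\in J$ and $t'\le t$. By (6), $F_t$ is determined by $J$, $\theta_t$ and the noiseless data of the pinned cells. Let $\Xi_t$ be obtained by stacking all the $\Xi_{j,t}$.

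**Proposition 10.** *For each $t$, with probability at least $1-e^{-\Lambda/2}$,*
$$
\|\Xi_tP_{F_t}^\perp\|\lesssim\Lambda^{-9}\sqrt w.
$$

*Proof.* Condition on everything except $J$, and suppose that the bound of Lemma 9 holds for all cells. The matrices $X_j=\Xi_{j,t}^\top\Xi_{j,t}/((R+1)^2\tau^2w)$ then satisfy $0\preceq X_j\preceq I$.

For $x\in[0,1]$, we have $e^{\pi x/2}(1-\pi+\pi e^{-x})\le1$. By (F1),
$$
\mathbb E\operatorname{tr}\exp\sum_j(\pi/2-\mathbf 1_{j\in J})X_j\le w.
$$
So the largest eigenvalue of the sum is at most $\Lambda$, except with probability $we^{-\Lambda}$.

A unit vector $f\perp F_t$ has $X_jf=0$ for $j\in J$. Hence $\sum_jf^\top X_jf\le2\Lambda/\pi=2\Lambda^{10}$, which is the required bound. A union bound over the cells finishes the proof. ∎

## 6 Estimating the Correlation

### 6.1 A Modified Path

We assign step $\ell$ of the path to visit $t(\ell)=\lceil\ell/h\rceil$. Start from $\tilde v_0=v\in\mathbb R^w$. For $1\le\ell\le L$ and $t=t(\ell)$, let
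$$V_\ell=\operatorname{span}\{a_{i,\ell-1}:i\in I_t\}.$$
Let $U_\ell$ be spanned by:

- (i) the vectors $a_{i,\ell-1}$ with $i=0$ or $i$ pinned;
- (ii) the vectors $\sum_{i\in j}c_{i,\ell}\,a_{i,\ell-1}$, for all cells $j$ and all $c\in C_{j,t-1}$;
- (iii) the subspace $A_\ell^\top F_{t-1}$;
- (iv) the earlier vectors $u_k$ with $k<\ell$ and $k\equiv\ell\pmod h$.

Here the $u_k$ are given by the recursion
$$
K_\ell=U_\ell+V_\ell,\qquad W_\ell=K_\ell\cap V_\ell^\perp,\qquad u_\ell=P_{W_\ell}^\perp\tilde v_{\ell-1},\qquad\tilde v_\ell=A_\ell u_\ell.
$$
All these vectors have norm at most one, and
$$
\tilde v_\ell=A_\ell P_{V_\ell}\tilde v_{\ell-1}+z_\ell,\qquad z_\ell=A_\ell P_{K_\ell}^\perp\tilde v_{\ell-1}. \tag{7}
$$
Counting (i)–(iv) in order,
$$
\mathbb E\dim W_\ell\le\mathbb E\dim U_\ell\lesssim(1+\pi N)+\Lambda^{33}\Lambda^{-71}w+\Lambda\pi hN+L\lesssim\Lambda^{-7}w. \tag{8}
$$

Let $\mathcal H_\ell$ be the $\sigma$-field generated by $v$, $J$, $\theta_{t-1}$, $\xi_0$, all noise variables of the segment $I_t$, the $h-1$ matrices other than $A_\ell$, and $A_\ell P_{K_\ell}$.

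**Lemma 11.** *Let $t=t(\ell)$.*

1. *The objects $\tilde v_{\ell-1}$, $\theta_t$ and $b_0$ are $\mathcal H_\ell$-measurable. So is $W_k$ for $\ell<k<\ell+h$, $k\le L$.*
2. *Given $\mathcal H_\ell$, the matrix $A_\ell$ has the law in Lemma 7, with $K=K_\ell$ and $\varphi=\prod_{j\not\subseteq I_t}\varphi_j$. The factors are those of (5) for $\theta_{t-1}$.*

*Proof.* Fix $v$, $J$, $\xi_0$, the noise of $I_t$, the other matrices, and a value $\theta$ of $\theta_{t-1}$. Then $A_\ell P_{K_\ell}$ is obtained by the following adaptive queries.

First apply $A_\ell$ to $V_\ell$ and to the vectors (i) and (ii). This determines $F_{t'}$ for all $t'\le t-1$. Next apply $A_\ell^\top$ to $F_{t-1}$, which contains the earlier $F_{t'}$. Finally compute $W_k,u_k,\tilde v_k$ for $k<\ell$ in order, querying $A_\ell u_k$ when $k\equiv\ell$.

Conversely, $A_\ell P_{K_\ell}$ determines all these answers. So $\tilde v_{\ell-1}$ and the earlier $u_k$ are measurable.

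The vector $b_0$ and the data of $I_t$ at all levels are measurable too. Hence so are $\theta_t$ and $F_t$. For $\ell<k<\ell+h$, the subspace $W_k$ uses only $J$, $\theta_{t(k)-1}$ and $F_{t(k)-1}$, the matrix $A_k\ne A_\ell$, and vectors $u_{k'}$ with $k'<\ell$. Since $t(k)-1\le t$, part 1 follows.

For part 2, apply Lemma 6(3) to the queries above, with $\theta$ fixed. Conditioning on $\theta_{t-1}=\theta$ multiplies the Haar law by $\varphi$ and by the indicators of $\Omega_j^R$ for the cells in $I_t$. These indicators depend on $A_\ell$ only through $A_\ell P_{V_\ell}$, so they are constant given the answers. ∎

**Lemma 12.** *If $Q$ is $\mathcal H_\ell$-measurable, $\|Q\|\le1$ and $\mathbb E\operatorname{rank}Q\lesssim\Lambda^{-7}w$, then $\mathbb E\|Qz_\ell\|^2\lesssim\Lambda^{-7}$.*

*Proof.* Let $\Gamma$ be the gradient of $\log\varphi$ with respect to $A_\ell$. For $u\perp K_\ell$, let $u^{(j)}$ be the vector indexed by the rows of cell $j$, with entry $\langle a_{i,\ell-1},u\rangle$ at $(i,\ell)$ and zero elsewhere. By (ii), $u^{(j)}\perp C_{j,t-1}$. By (6) and (2),
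$$
\Gamma u=\frac1{\sigma'}\sum_{j\not\subseteq I_t}\Xi_{j,t-1}^\top u^{(j)},\qquad\sum_j\|u^{(j)}\|^2\le\Lambda w\|u\|^2.
$$
By (iii), $E=(A_\ell K_\ell)^\perp$ is orthogonal to $F_{t-1}$. Thus
$$
\|P_E\Gamma P_{K_\ell}^\perp\|\lesssim\Lambda^{3/2}\sqrt w\,\|\Xi_{t-1}P_{F_{t-1}}^\perp\|.
$$
By Proposition 10, the expectation of the right side is $O(\Lambda^{-7}w)$. The exceptional event is negligible by Cauchy–Schwarz, since (6) gives $\mathbb E\|\Xi_{t-1}\|_F^2\le Nhw$.

Now apply Lemma 7 conditionally on $\mathcal H_\ell$. Since $\dim K_\ell\le w/200+\dim U_\ell$ and $\|Qz_\ell\|\le1$,
$$
\tfrac{199}{200}\,w\,\mathbb E\|Qz_\ell\|^2\le\mathbb E\dim U_\ell+\mathbb E\operatorname{rank}Q+O(\Lambda^{-7}w).
$$
The claim follows from (8). ∎

### 6.2 Cumulative Error

**Theorem 13.** *In the auxiliary problem, under (2) and (3), $\mathbb E|\langle\hat u,\mathbf A^Lv\rangle|\le\Lambda^{-2}$ for all large $w$.*

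*Proof.* Let $W_{L+1}$ be the span of block $L$ of $\hat u$. Since the $A_\ell$ are isometries,
$$
|\langle\hat u,\mathbf A^Lv\rangle|\le\sum_{k=1}^{L+1}\|P_{W_k}\tilde v_{k-1}\|. \tag{9}
$$
The subspace $W_1$ is independent of $v$. So (8) gives $\mathbb E\|P_{W_1}v\|^2\lesssim\Lambda^{-7}$.

For $k\ge2$, put $\ell_0=\max(1,k-h+1)$ and
$$M_\ell=(A_{k-1}P_{V_{k-1}})\cdots(A_{\ell+1}P_{V_{\ell+1}}),\qquad M_{k-1}=I.$$
Iterating (7),
$$
\tilde v_{k-1}=\sum_{\ell=\ell_0}^{k-1}M_\ell z_\ell+M_{\ell_0-1}\tilde v_{\ell_0-1}.
$$
If $\ell_0=1$, the last term vanishes because $V_1=\{0\}$. Otherwise its matrix contains $h-2$ factors of the form $P_{V_{\ell+1}}A_\ell P_{V_\ell}$. The $V_\ell$ are deterministic, so by Lemma 6(1) its expected norm is at most $2^{2-h}+he^{-w/200}\lesssim1/w$.

For $\ell_0\le\ell<k$, the matrix $Q=P_{W_k}M_\ell$ is $\mathcal H_\ell$-measurable by Lemma 11. This includes $k=L+1$: then (3) gives $t(\ell)\ge pB+1$, so $\theta_{t(\ell)}$ contains the final state.

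By Lemma 12, each term of (9) therefore has expectation $O(h\Lambda^{-7/2})$. The sum is $O(h\Lambda^{-5/2})$, which is at most $\Lambda^{-2}$ for large $w$. ∎

## 7 Deriving the Lower Bounds

Since $\eta$ is arbitrary, it suffices to prove Theorem 2 for $S\le d_*^{2-2\eta}$. Let $w$ be the least integer with $m\le D^{\beta/\gamma}\Lambda^{\beta+1/2}$, and set
$$
\mu=D^{-1/\gamma},\qquad q=D\mu^\alpha\le1,\qquad y_0^2=(\mu\sigma^2)^{2\zeta}/q,\qquad L=\lfloor\Lambda/\log w\rfloor.
$$
Then $\Lambda$ is at least a fixed positive power of $m$, and
$$
m\mu^\beta\asymp\Lambda^{\beta+1/2},\qquad qy_0^2\asymp m^{-2\zeta/\beta}\Lambda^{\zeta(1-2\beta)/\beta}. \tag{10}
$$
Moreover $d_*\le w\Lambda^2$, so $S\le w^{2-\eta}$.

### 7.1 The Hard Distributions

Define
$$
\Sigma=(I-\mathbf A)(I-\mathbf A)^\top+2\sigma^2I,\qquad\chi=\sqrt\sigma\,\|\Sigma^{-1/2}v\|,\qquad\bar v=\sum_{k=0}^{L-1}\mathbf A^kv.
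$$
Call $(\mathbf A,v)$ *typical* if $1/4\le\chi^2\le1/2$ and $\|\bar v\|^2\le2L$.

**Lemma 14.** *The pair $(\mathbf A,v)$ is typical with probability $1-o(1)$.*

*Proof.* The quantity $\langle v,\mathbf A^kv\rangle$ is zero unless $h$ divides $k$. In that case it equals $\langle v,O^{k/h}v\rangle$ for the Haar matrix $O=A_h\cdots A_1$. By Lemma 6(2), its mean absolute value is at most $\sqrt{3/w}$ for $1\le k\le w/4$. Hence $\mathbb E\big|\|\bar v\|^2-L\big|\le L^2\sqrt{3/w}=o(1)$.

Let $\varrho\in(0,1)$ solve $(1-\varrho)^2=2\sigma^2\varrho$. Then $\Sigma=\varrho^{-1}(I-\varrho\mathbf A)(I-\varrho\mathbf A)^\top$, and
$$
\chi^2=\frac{\sigma\varrho}{1-\varrho^2}\Big(1+2\sum_{k\ge1}\varrho^k\langle v,\mathbf A^kv\rangle\Big).
$$
The prefactor tends to $1/\sqrt8$. The series has mean absolute value $O(\Lambda/\sqrt w+\Lambda\varrho^{w/4})=o(1)$. ∎

Identify $\mathbb R^D$ with a subspace of $H$, and define $\tilde\rho$ as follows. With probability $1-q$, the example is $(0,0)$. Otherwise it is *informative*:
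$$
x=\sqrt{\mu/q}\,(g+\epsilon\sqrt\sigma\,v),\qquad y=y_0\epsilon,
$$
where $g\sim N(0,\Sigma)$ and $\epsilon$ is an independent uniform sign.

Let $e$ be the unit vector in the direction of $\Sigma^{-1/2}v$. Given $\epsilon$, the vector $\psi=\Sigma^{-1/2}(g+\epsilon\sqrt\sigma v)$ has law $N(\epsilon\chi e,I)$. Define $\rho$ from $\tilde\rho$ by replacing the example with $(0,0)$ when $\|\psi\|^2>2D$ or $|\langle\psi,e\rangle|>\log m$. For typical pairs, this affects an informative example with probability $m^{-\omega(1)}$.

**Lemma 15.** *For typical pairs, $\rho$ satisfies Assumptions 1–4 up to absolute constants, and $\|f_H\|_\rho^2\ge qy_0^2/6$.*

*Proof.* Before truncation, $\mathbb E\psi\psi^\top=I+\chi^2ee^\top$ and $\mathbb E\epsilon\psi=\chi e$. Truncation changes these by $o(1)$. It also preserves the symmetry that reverses the component of $\psi$ orthogonal to $e$. Thus, on the examples that are kept,
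$$
f_H(x)=y_0\Big(\frac{\chi}{1+\chi^2}+o(1)\Big)\langle\psi,e\rangle.
$$
It follows that $\|f_H\|_\rho^2=qy_0^2\big(\chi^2/(1+\chi^2)+o(1)\big)\ge qy_0^2/6$.

On $\mathbb R^D$, we have
$$\mu\sigma^2I\preceq\mu\Sigma/2\preceq\mathcal T\preceq2\mu\Sigma\preceq10\mu I.$$
Also $\|x\|^2\le10\mu^{1-\alpha}$ and $\langle x,\mathcal T^{-1}x\rangle\le4\mu^{-\alpha}$. We check the assumptions in order.

1. Since $y_0^2=\mu^{\beta-\alpha}\sigma^{4\zeta}\le\sigma^{4\zeta}$, both $|y|$ and $|f_H(x)|$ are at most $y_0\log m\le1$.
2. We have $\|\mathcal L^{-\zeta}f_H\|_\rho^2\le(\mu\sigma^2)^{-2\zeta}qy_0^2=1$.
3. The trace is at most $D(10\mu/\lambda)^\gamma\le10\lambda^{-\gamma}$.
4. By Hölder's inequality, $\langle x,\mathcal T^{\alpha-1}x\rangle\le\langle x,\mathcal T^{-1}x\rangle^{1-\alpha}\|x\|^{2\alpha}\le10$. ∎

A fixed rescaling places these distributions in $\mathcal P$ and changes risks by a constant factor. We omit it from the notation.

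### 7.2 From Predictors to Directions

**Lemma 16.** *To each predictor $f$ one can associate a map $\hat u_f$ from $\mathbb R^D$ to its unit ball, not depending on $(\mathbf A,v)$, with the following property. For typical pairs, and $g_0\sim N(0,\Sigma-\sigma^2I)$,*
$$
\mathcal E(f)-\inf_H\mathcal E\ge qy_0^2\Big(\frac16-o(1)-4\sqrt{\Lambda\,\mathbb E\langle\hat u_f(g_0),\mathbf A^Lv\rangle^2}\Big).
$$
*The $o(1)$ term is uniform in $f$ and in the pair.*

*Proof.* Clipping $f$ to $[-y_0,y_0]$ does not increase its risk, so assume it is clipped. Put $\bar f(u)=f(\sqrt{\mu/q}\,u)/y_0$. Expanding the square and using Lemma 15, the excess risk is at least $qy_0^2(1/6-o(1)-\delta_f)$, where
$$
\delta_f=\mathbb E\bar f(g+\sqrt\sigma v)-\mathbb E\bar f(g-\sqrt\sigma v).
$$

Write $v_L=\mathbf A^Lv$. By (1),
$$\sqrt\sigma\,\|\Sigma^{-1/2}(v-v_L)\|\le\sqrt\sigma\,\|\bar v\|\le\sqrt{2\sigma L}=o(1).$$
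By Pinsker's inequality, replacing $v$ by $v_L$ changes $\delta_f$ by $o(1)$.

Let $F$ be the convolution of $\bar f$ with $N(0,\sigma^2I)$. Then $\|\nabla F\|\le1/\sigma$, and we take $\hat u_f=\sigma\nabla F$. We obtain
$$
\delta_f=o(1)+\frac1\sigma\int_{-\sqrt\sigma}^{\sqrt\sigma}\mathbb E\langle\hat u_f(g_0+sv_L),v_L\rangle\,ds.
$$
We have $\Sigma-\sigma^2I\succeq\Sigma/2$, and $\mathbf A$ commutes with $\Sigma$. So for $|s|\le\sqrt\sigma$, the density of $g_0+sv_L$ with respect to the law of $g_0$ has second moment at most $\exp(2\chi^2)\le4$. Cauchy–Schwarz finishes the proof. ∎

### 7.3 Proof of Theorem 2

Take a $(p,S)$-algorithm with $p\le m^c$. Draw $(\mathbf A,v)$ at random, and first run the algorithm on a sample from $\tilde\rho$. Generate the Gaussian part of the $i$th informative example as
$$
g_i=a_i-b_i+\sigma\xi_i',\qquad b_i=\mathbf Aa_i+\sigma\xi_i,
$$
with $a_i,\xi_i,\xi_i'$ independent and standard Gaussian. Generate the vector of Lemma 16 as $g_0=a_0-b_0$.

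Condition on the seed, the informative positions, the signs, and all $a_i$ and $\xi_i'$. The learner, followed by $\hat u=\hat u_{\hat f}(a_0-b_0)$, is then an algorithm for the auxiliary problem.

We verify (3) and (2). Except with probability $e^{-\Omega(w)}$, the number $N$ of informative examples is at most $2mq$. By (10), we can then take
$$
B\lesssim h\,m\mu^\alpha\lesssim h\,\Lambda^{\beta+1/2}m^{c/\beta}.
$$
Hence $h(pB+1)\lesssim h^2m^{c+c/\beta}\Lambda^{\beta+1/2}$. Because $\beta<1/2$, this is at most $L$ when $c$ is small enough. In particular $N\le\Lambda w/200$. The left side of (2) is at most $(\sqrt N+2\sqrt w)^2\le\Lambda w$, again except with probability $e^{-\Omega(w)}$.

Theorem 13 therefore gives $\mathbb E\langle\hat u,\mathbf A^Lv\rangle^2\le2\Lambda^{-2}$.

Now condition on a typical pair, and replace the sample by one from $\rho$. By Lemma 14 and the bound on the truncation probability, the expectation remains $O(\Lambda^{-2})$. Lemma 16 and Jensen's inequality show that the expected excess risk, averaged over typical pairs, is at least $qy_0^2/7$.

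By (10), this exceeds $m^{-2\zeta/\beta}$ by a fixed positive power of $m$. Decreasing $c$ completes the proof. ∎

### 7.4 Proof of Proposition 3

For an integer $D$, let $\mu=D^{-1/\gamma}$ and $\delta=\mu^{(\beta-\alpha)/2}/2$. Draw uniform signs $\epsilon_1,\dots,\epsilon_D$. For each $k\le D$, with probability $\mu^\alpha$, let $x=\mu^{(1-\alpha)/2}e_k$ and let $y=\pm1$ have mean $\epsilon_k\delta$. Otherwise the example is $(0,0)$.

Then $\mathcal T=\mu I$ on $\mathbb R^D$ and $\|f_H\|_\rho^2=\mu^{2\zeta}/4$, so Assumptions 1–4 hold. The excess risk of a predictor is at least $\mu^{2\zeta}/4$ times the fraction of signs that it gets wrong.

For the first claim, take $D=\lceil d_*\rceil$. Changing one sign changes the law of the sample by at most $3m\mu^\alpha\delta^2\le3/4$ in Kullback–Leibler divergence. By Pinsker's inequality, each sign is wrong with probability bounded away from zero.

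For the second claim, take $D=\lceil d_*^{1-\eta/2}\rceil$. Given the seed, there are at most $2^S$ possible predictors. By Hoeffding's inequality, the probability that one of them gets three quarters of the signs right is at most $2^Se^{-D/8}=o(1)$. ∎

## 8 Deriving the Upper Bounds

Assume $\varepsilon<1$, and set
$$
\lambda=m^{-(1-\varepsilon)/\beta},\quad k_*=\Big\lceil\frac{18}{\varepsilon\beta}\Big\rceil,\quad\lambda_k=\lambda^{k/k_*},\quad\kappa=3\lambda^{-1/k_*},\quad d=\lceil2C_0\lambda^{-\gamma}\rceil.
$$
We call a quantity *negligible* if it is $m^{-\omega(1)}$. The final predictor is clipped to $[-1,1]$, so events of negligible probability can be ignored.

### 8.1 Random Features

The seed is a $d\times\infty$ matrix $\Phi$ of independent $N(0,1/d)$ entries. For each $x$, the series $\tilde x=\Phi x$ converges almost surely. Given $\Phi$, let
$$
T=\mathbb E\tilde x\tilde x^\top,\qquad T_0=3I,\qquad T_k=T+\lambda_k\ \ (1\le k\le k_*),\qquad\omega_\lambda=T_{k_*}^{-1}\mathbb E[y\tilde x].
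$$
A *level-$k$ batch* consists of the next $n_k=\lceil\kappa^8\lambda_k^{-\beta}\log^2m\rceil$ examples in the cyclic scan. Since $n_k\le m$, they are distinct. Let $\hat T$ and $\hat g$ be the batch averages of $\tilde x\tilde x^\top$ and $y\tilde x$.

**Lemma 17.** *Outside a set of seeds of negligible probability, the following hold.*

1. *$T_k\preceq T_{k-1}\preceq\kappa T_k$ for $1\le k\le k_*$.*
2. *The excess risk of $x\mapsto\langle\omega,\tilde x\rangle$ is at most $4\lambda^{2\zeta}+2\|\omega-\omega_\lambda\|_{T_{k_*}}^2$.*
3. *A level-$k$ batch at a fixed position satisfies, except with negligible probability,*
$$\|T_k^{-1/2}(\hat T-T)T_k^{-1/2}\|\le\kappa^{-4}. \tag{11}$$
4. *For a level-$k_*$ batch, $\nu=\hat g-(\hat T+\lambda)\omega_\lambda$ satisfies $\mathbb E\|T_{k_*}^{-1/2}\nu\|^2\lesssim\lambda^{2\zeta}$.*

*Proof.* The coordinates of $\sqrt d\,\tilde x$ are i.i.d. Gaussian elements of $L^2(\rho_X)$ with covariance $\mathcal L$. Let $\hat{\mathcal L}$ be their empirical covariance. Apply (F3) after multiplying them by $(\mathcal L+\lambda)^{-1/2}$. With Assumption 3, this gives
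$$\tfrac12(\mathcal L+\lambda)\preceq\hat{\mathcal L}+\lambda\preceq\tfrac32(\mathcal L+\lambda).$$
Thus $\|T\|=\|\hat{\mathcal L}\|\le2$, which proves 1.

These coordinates lie in the closure of the linear functions. So the excess risk of $\omega$ is $\|\langle\omega,\tilde x\rangle-f_H\|_\rho^2$. By Assumption 2,
$$
\|\langle\omega_\lambda,\tilde x\rangle-f_H\|_\rho^2+\lambda\|\omega_\lambda\|^2=\lambda\langle f_H,(\hat{\mathcal L}+\lambda)^{-1}f_H\rangle_\rho\le2\lambda^{2\zeta}. \tag{12}
$$
This proves 2.

Next write $x=\mathcal T^{1/2}u+r$, with $u=\mathcal T^{1/2}(\mathcal T+\lambda_k)^{-1}x$ and $r=\lambda_k(\mathcal T+\lambda_k)^{-1}x$. By Assumption 4, both $\|u\|^2$ and $\|r\|^2/\lambda_k$ are at most $\lambda_k^{-\beta}$. Since $T=(\Phi\mathcal T^{1/2})(\Phi\mathcal T^{1/2})^*$,
$$
\|T_k^{-1/2}\tilde x\|\le\|u\|+\lambda_k^{-1/2}\|\Phi r\|\le3\lambda_k^{-\beta/2}, \tag{13}
$$
provided that $\|\Phi r\|\le2\|r\|$.

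Call $x$ *exceptional* if this condition fails for some $k$, or if $\|\tilde x\|>2$. For each fixed $x$, this has probability $e^{-\Omega(d)}$ over the seed. By Cauchy–Schwarz and Markov's inequality, $\mathbb E_x[(1+\|\tilde x\|)^4\mathbf 1_{\rm exceptional}]$ is negligible outside a negligible set of seeds. Applying (F2), with the exceptional inputs replaced by zero, proves 3.

Finally, $\nu$ is a centered average. Split $y-\langle\omega_\lambda,\tilde x\rangle$ at $f_H(x)$. Using $|y-f_H(x)|\le2$, (12) and (13),
$$
n_{k_*}\mathbb E\|T_{k_*}^{-1/2}\nu\|^2\le\mathbb E\big[(y-\langle\omega_\lambda,\tilde x\rangle)^2\|T_{k_*}^{-1/2}\tilde x\|^2\big]\le8d+36\lambda^{2\zeta-\beta}+o(1).
$$
The right side is $O(\lambda^{-\gamma})$, and $n_{k_*}\ge\lambda^{-\beta}$. This proves 4. ∎

### 8.2 A Recursive Mini-batch Method

Let $\mathrm{Solve}_0(r)=r/3$ and $b=(1-\kappa^{-1/2})^2$. For $k\ge1$, the procedure $\mathrm{Solve}_k(r)$ starts from $z_{-1}=z_0=0$. It runs $\lceil\sqrt\kappa\log^2m\rceil$ steps of
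$$
z_{i+1}=z_i+\mathrm{Solve}_{k-1}\big(r-(\hat T_i+\lambda_k)z_i\big)+b(z_i-z_{i-1})
$$
and returns the last iterate. Each product $\hat T_iz_i$ is accumulated over a new level-$k$ batch.

**Lemma 18.** *If Lemma 17(1) holds and all batches satisfy (11), then for every $r$,*
$$
\|\mathrm{Solve}_k(r)-T_k^{-1}r\|_{T_k}\le\kappa^{-2}\|T_k^{-1}r\|_{T_k}.
$$

*Proof.* We use induction on $k$, the case $k=0$ being exact. All norms are taken with respect to $T_k$. Put $z_*=T_k^{-1}r$, $e_i=z_i-z_*$ and $M=T_{k-1}^{-1}T_k$. By (11), the induction hypothesis and $T_k\preceq T_{k-1}$,
$$
e_{i+1}=(1+b-M)e_i-be_{i-1}+\delta_i,\qquad\|\delta_i\|\le3\kappa^{-2}\|e_i\|+2\kappa^{-4}\|z_*\|.
$$
The operator $M$ is self-adjoint for this inner product, with spectrum in $[1/\kappa,1]$. For $s$ in this interval, both roots of $X^2-(1+b-s)X+b$ have modulus $\sqrt b$. So the impulse response after $i$ steps has norm at most
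$$(i+1)b^{i/2}\lesssim\sqrt\kappa\,\varrho^i,\qquad\varrho=1-\kappa^{-1/2}/2.$$
Therefore $\|e_i\|\lesssim\sqrt\kappa\,Y_i$, where $Y_0=\|z_*\|$ and $Y_{i+1}=\varrho Y_i+\|\delta_i\|$. For large $m$,
$$
Y_{i+1}\le(1-\kappa^{-1/2}/4)Y_i+2\kappa^{-4}\|z_*\|.
$$
It follows that $\|e_i\|\lesssim(\sqrt\kappa\,e^{-i/(4\sqrt\kappa)}+\kappa^{-3})\|z_*\|$, which proves the claim. ∎

### 8.3 Proof of Theorem 4

For the first bound, store $\hat T$ and $\hat g$ for one level-$k_*$ batch, and output $\omega=(\hat T+\lambda)^{-1}\hat g$. Under (11),
$$\|\omega-\omega_\lambda\|_{T_{k_*}}\le2\|T_{k_*}^{-1/2}\nu\|.$$
By Lemma 17, the expected excess risk is $O(\lambda^{2\zeta})$. This is at most $m^{-2\zeta/\beta+\varepsilon}$ for large $m$.

For the second bound, start from $\omega_0=0$ and run $\lceil\log_2m\rceil$ steps of
$$
\omega_{i+1}=\omega_i+\mathrm{Solve}_{k_*}\big(\hat g_i-(\hat T_i+\lambda)\omega_i\big),
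$$
with a new level-$k_*$ batch at each step. The positions of all batches are deterministic, so (11) holds for all of them except with negligible probability. No independence between batches is needed. Lemma 18 gives
$$
\|\omega_{i+1}-\omega_\lambda\|_{T_{k_*}}\le\tfrac12\|\omega_i-\omega_\lambda\|_{T_{k_*}}+2\|T_{k_*}^{-1/2}\nu_i\|.
$$
Since $\|\omega_\lambda\|_{T_{k_*}}\le1$, Lemma 17 again bounds the expected excess risk by $O(\lambda^{2\zeta})$.

Up to powers of $\log m$, the number of examples read is
$$
\sum_{k=1}^{k_*}\kappa^{(k_*-k+1)/2}\,\kappa^8\lambda_k^{-\beta}\lesssim\kappa^9\lambda^{-\max(\beta,1/2)}\lesssim m^{\max(1,\,1/(2\beta))-\varepsilon/2}.
$$
This fits in the stated number of passes.

It remains to count bits. The two methods store $O(d^2)$ and $O(d)$ numbers, respectively. Except with negligible probability, these numbers are bounded by $m^{O(1)}$. Round them to multiples of $m^{-\log m}$. The estimates above amplify additive errors by at most $m^{O(1)}$ per level, and the number of levels is constant. Rounding therefore has a negligible effect.

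The memory is $O(d^2\log^2m)\le d_*^2$ bits for the first method, and $O(d\log^2m)\le d_*$ bits for the second. ∎
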